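\documentclass[journal,onecolumn,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\def\TT{\mathbb{T}}
\def\RN{\mathbb{R}}
\def\RNc{\mathbb{R}_{\mathrm{c}}}
\def\C{\mathcal{C}}
\def\Cc{\mathcal{C}_{\mathrm{c}}}
\def\W{\mathcal{A}}
\def\Hc{H^{1/2}_{\mathrm{c}}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\I{\mathrm{i}}
\def\vc{\mathbf{c}} \def\vu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\vw{\mathbf{w}} \def\vx{\mathbf{x}} \def\vy{\mathbf{y}}
\def\vz{\mathbf{z}} \def\vzero{\mathbf{0}}
\def\mA{\mathbf{A}} \def\mE{\mathbf{E}} \def\mI{\mathbf{I}}
\def\mJ{\mathbf{J}} \def\mN{\mathbf{N}} \def\mP{\mathbf{P}}
\def\mQ{\mathbf{Q}} \def\mX{\mathbf{X}} \def\mY{\mathbf{Y}}
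\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Linear Differential-Algebraic Equations with Constant Computable
Coefficients and Index at Least Two Admit Non-Computable Solutions:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear differential-algebraic equation (LDAE) with a regular pair of
constant computable coefficient matrices and computable initial values.
A recent theorem of Boche, Pohl, Poor, and Fitzek states that, if the LDAE is
singular, some computable continuous input yields a unique solution whose value
at a computable time is not computable.
This paper gives a short proof of that theorem for every index $m\geq 2$,
including all regularity properties claimed for the input.
The solution and the input are written down explicitly from one chain of vectors
and one series of logarithms.
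The theorem was also stated for index one. We show that it is false there: every
admissible computable continuous input then has a computable solution.
\end{abstract}

\begin{IEEEkeywords}
Differential-algebraic equations, index, Turing computability
\end{IEEEkeywords}

%=====================================================================
\section{Introduction}
\label{sec:intro}

The subject of this paper is the initial value problem for a \emph{linear
differential-algebraic equation (LDAE)},
\begin{equation}
\label{equ:LDAE}
  \mE\vx'(t) = \mA\vx(t) + \vu(t)\,,\quad t\in\TT=[0,\delta]\,,
  \qquad\text{with}\qquad \vx(0)=\vx_0\,.
\end{equation}
The number $\delta>0$ and the entries of $\mE,\mA\in\RN^{n\times n}$ and
$\vx_0\in\RN^n$ are always computable. The pair $(\mE,\mA)$ is always
\emph{regular}, which means that $\det(\lambda\mE-\mA)$ does not vanish
identically in $\lambda$. An input $\vu$ for which \eqref{equ:LDAE} has a
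solution is called \emph{admissible}, and the solution is then unique.

Such equations describe electrical networks and other dynamical systems with
constraints \cite{KunkelMehrmann}. To simulate them with a guaranteed error
bound, one needs the solution to be Turing computable. There are two cases.

\emph{a) Regular LDAEs:} For invertible $\mE$, problem \eqref{equ:LDAE} is an
ordinary differential equation (ODE). Variation of constants shows that a
computable continuous input has a computable solution.

\emph{b) Singular LDAEs:} For singular $\mE$, the solution may involve
derivatives of $\vu$ up to order $m-1$, where $m\geq1$ is the index of the LDAE.
Myhill \cite{Myhill} discovered that the continuous derivative of a computable
function need not be computable (see also \cite{PourEl}). Boche and Pohl studied
the consequences for circuits and the degree of this non-computability
\cite{BP20,BP22}. Recently, Boche, Pohl, Poor, and Fitzek
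\cite[Theorem~10]{BPPF} stated that every singular LDAE \eqref{equ:LDAE} has an
admissible computable input of class $\C^{m-1}$ for which $\vx(\delta/2)$ is not
computable. In their construction, $\vu^{(m-1)}$ is moreover absolutely
continuous, lies in the Wiener algebra, and is computable in $H^{1/2}$.

Their proof is the only one known to us. It shows that the Weierstrass canonical
form can be reached by computable transformations, treats the nilpotent blocks
one at a time, and matches the initial values by trigonometric interpolation.
The input is built from polynomials that are controlled by pointwise and $L^1$
estimates for Dirichlet kernels. This suggests the following

\begin{question}
Can the input and its non-computable solution be written down and verified
directly?
\end{question}

For every $m\geq2$ the answer is yes. We choose the solution first and read off
the input:
\begin{equation}
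\label{equ:Ansatz}
  \vx(t) = \vc + \sum_{j=0}^{m-1} f^{(j)}(t)\,\vv_j\,,
  \qquad
  \vu(t) = -\mA\big(\vc + f(t)\,\vv_0\big)\,.
\end{equation}
The vectors $\vv_j$ solve one linear system, and the constant $\vc$ absorbs the
initial values. The function $f^{(m-1)}$ is a series of logarithms whose norms
are immediate from their closed form and their power series.

The restriction $m\geq2$ is missing in \cite{BPPF}, but it is necessary. The
scalar equation $0=x(t)+u(t)$ is singular of index one, and its solution $-u$ is
computable whenever $u$ is. We show that the assertion of
\cite[Theorem~10]{BPPF} fails for \emph{every} LDAE \eqref{equ:LDAE} of index
one. Our proof therefore covers exactly the cases in which the assertion is
true.

Sections~\ref{sec:Notation} and \ref{sec:Computability} fix the terminology, and
Section~\ref{sec:LDAE} supplies the vectors $\vv_j$. The main theorem is proved
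in Section~\ref{sec:Main}, and index one is settled in
Section~\ref{sec:IndexOne}. Section~\ref{sec:ProofLemma} constructs the
function $f$.

%=====================================================================
\section{General Notation}
\label{sec:Notation}

We write $\C^k(\TT)$ for the $k$-times continuously differentiable real
functions on $\TT$, and $\|\cdot\|_p$ for the norm of $L^p(\TT)$ with respect to
Lebesgue measure. Properties of vectors, matrices, and vector-valued functions
are meant entrywise.

Put $\omega=2\pi/\delta$. If $h$ has the Fourier series
$\frac{a_0}{2}+\sum_{\ell\geq1}[a_\ell\cos(\ell\omega t)+b_\ell\sin(\ell\omega t)]$,
we set
\begin{equation*}
  \|h\|_{\W} = \frac{|a_0|}{2}+\sum_{\ell\geq1}\big(|a_\ell|+|b_\ell|\big)
  \qquad\text{and}\qquad
  \|h\|_{H^{1/2}}^2 = \frac{a_0^2}{4}
     +\frac12\sum_{\ell\geq1}\ell\,\big(a_\ell^2+b_\ell^2\big)\,.
\end{equation*}
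These norms define two Banach spaces, the \emph{Wiener algebra} $\W(\TT)$ and
the space $H^{1/2}(\TT)$ of functions with finite \emph{Dirichlet energy}.
Convergence in $\W(\TT)$ implies uniform convergence.

For a continuous $h$ with mean zero, let $Sh$ be its primitive with mean zero.
Since $Sh$ vanishes somewhere, $\|Sh\|_\infty\leq\|h\|_1\leq\delta\|h\|_\infty$.
The Cauchy--Schwarz inequality and Parseval's identity give
$\|h\|_1\leq\delta\|h\|_{H^{1/2}}$. Hence
\begin{equation}
\label{equ:Primitive}
  \|S^jh\|_\infty\leq\delta^j\,\|h\|_{H^{1/2}}\,,\qquad j\geq1\,.
\end{equation}

%=====================================================================
\section{Computability Analysis}
\label{sec:Computability}

We use the standard notions and elementary closure properties found in
\cite[Chapter~0]{PourEl}.

\subsection{Computable numbers}
\label{sec:Numbers}

A real number is \emph{computable} if an algorithm produces, from $M$, a
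rational approximation with error at most $2^{-M}$. A sequence is computable if
one algorithm does this for all of its terms. Convergence is \emph{effective} if
one can compute, from $M$, an index beyond which the error is at most $2^{-M}$.
Effective limits of computable sequences are computable.

The computable numbers form a field $\RNc$, so Gaussian elimination on a linear
system with computable data never leaves $\RNc$. Consequently, such a system has
a computable solution if it has a real one. If it is homogeneous, its real
solution space has a basis of computable vectors. We need only these existence
statements; for uniform algorithms see \cite{ZieglerBrattka}.

\subsection{Weakly computable numbers}

A number $\alpha$ is \emph{weakly computable} if it is the difference of the
limits of two bounded non-decreasing computable sequences \cite{AWZ}.
Subtracting their increments gives a computable sequence $\{d_k\}_{k\geq1}$ and
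an integer $V$ with
\begin{equation}
\label{equ:Alpha}
  \alpha=\sum_{k\geq1}d_k
  \qquad\text{and}\qquad
  \sum_{k\geq1}|d_k|\leq V\,.
\end{equation}
Such a number need not be computable. Specker's example \cite{Specker} is
$d_k=2^{-\nu(k)}$, where $\nu$ is a computable injective enumeration of a
non-recursive set of positive integers.

\subsection{Computable functions}

A sequence of algebraic polynomials, or of trigonometric polynomials of period
$\delta$, is computable if its coefficients and bounds for its degrees are.

\begin{definition}
The set $\Cc(\TT)$ of \emph{computable continuous functions} consists of the
effective uniform limits of computable sequences of algebraic polynomials. The
set $\Hc(\TT)$ consists of the effective $H^{1/2}$-limits of computable
sequences of trigonometric polynomials.
\end{definition}

Functions in $\Cc(\TT)$ take computable values at computable points. The set
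$\Cc(\TT)$ is closed under sums, products, and integration from $0$. It contains
the effective uniform limits of computable sequences of trigonometric
polynomials.

\begin{remark}
In \cite{BPPF}, these trigonometric limits serve as the definition of
$\Cc(\TT)$. That class is narrower, since it forces $h(0)=h(\delta)$. The
computable functions constructed in Lemma~\ref{lem:Main} and
Theorem~\ref{thm:Main} belong to it, so both results hold under either
definition.
\end{remark}

%=====================================================================
\section{Singular LDAEs}
\label{sec:LDAE}

\subsection{Canonical form and index}

The index is defined through the following classical theorem of Weierstrass (see
\cite[Chapter~XII]{Gantmacher} or \cite{BIT}). It makes no assertion about
computability.

\begin{theorem}
\label{thm:Weierstrass}
For every regular pair $(\mE,\mA)$ of real matrices there are invertible real
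matrices $\mP,\mQ$ such that
\begin{equation}
\label{equ:Weierstrass}
  \mP^{-1}\mE\mQ=\diag(\mI,\mN)
  \qquad\text{and}\qquad
  \mP^{-1}\mA\mQ=\diag(\mJ,\mI)\,,
\end{equation}
with matching square blocks and a nilpotent $\mN$. Either block may be absent.
\end{theorem}

The second block is present exactly if $\mE$ is singular. In this case the
\emph{index} $\ind(\mE,\mA)$ is the least $m\geq1$ with $\mN^m=\vzero$. It does
not depend on $\mP$ and $\mQ$. Our construction needs just one computable
\emph{Jordan chain at infinity}.

\begin{lemma}
\label{lem:Chain}
Let $(\mE,\mA)$ be a regular pair of computable $n\times n$ matrices of index
$m\geq1$. There are $\vv_0,\dots,\vv_{m-1}\in\RNc^n$ with $\vv_{m-1}\neq\vzero$
and
\begin{equation}
\label{equ:Chain}
  \mE\vv_j=\mA\vv_{j+1}\quad(0\leq j\leq m-2)\,,
  \qquad
  \mE\vv_{m-1}=\vzero\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Pick $\vw$ with $\mN^{m-1}\vw\neq\vzero$. By \eqref{equ:Weierstrass}, the real
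vectors $\vv_j=\mQ\binom{\vzero}{\mN^j\vw}$ satisfy \eqref{equ:Chain} and
$\vv_{m-1}\neq\vzero$. Now \eqref{equ:Chain} is a homogeneous linear system in
$(\vv_0,\dots,\vv_{m-1})$ with computable coefficients. Its solution space thus
has a computable basis, and some member of this basis has
$\vv_{m-1}\neq\vzero$.
\end{IEEEproof}

\subsection{Solutions of LDAEs}

As in \cite[Lemmas~8 and 9]{BPPF}, solutions are continuous functions, and
components that the equation does not differentiate need not be differentiable.
Precisely, a \emph{solution} of \eqref{equ:LDAE} for a continuous $\vu$ is a
continuous $\vx$ with $\vx(0)=\vx_0$ such that $\mE\vx$ is of class $\C^1$ and
$(\mE\vx)'=\mA\vx+\vu$ on $\TT$.

\begin{lemma}
\label{lem:Unique}
If $(\mE,\mA)$ is regular, then \eqref{equ:LDAE} has at most one solution.
\end{lemma}

\begin{IEEEproof}
Write the difference of two solutions as $\mQ\binom{\vy}{\vz}$. By
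\eqref{equ:Weierstrass}, we have $\vy'=\mJ\vy$ with $\vy(0)=\vzero$, so
$\vy=\vzero$. Also $\vz=(\mN\vz)'$, and hence $\mN^j\vz=(\mN^{j+1}\vz)'$ for all
$j\geq0$. Since $\mN$ is nilpotent, downward induction on $j$ gives
$\vz=\vzero$.
\end{IEEEproof}

\subsection{A simple example}

Connect a unit capacitor to a voltage source $f$, and let $x_1$ and $x_2$ be its
current and its voltage. Then $x_2'=x_1$ and $0=x_2-f$. This is an LDAE of index
two with $\mE=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
$\mA=\mI$, and a chain is given by $\vv_0=\binom01$ and $\vv_1=\binom10$. The
input is $-f\vv_0$ and the solution is $f\vv_0+f'\vv_1$. So the solution
contains a derivative that is absent from the input. Formula \eqref{equ:Ansatz}
produces the same effect in every LDAE of index at least two.

%=====================================================================
\section{Non-computable Solutions of LDAEs}
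\label{sec:Main}

The function $f$ in \eqref{equ:Ansatz} comes from the next lemma, which is
proved from scratch in Section~\ref{sec:ProofLemma}. For $m\geq2$ it has the
same content as \cite[Lemma~6]{BPPF}.

\begin{lemma}
\label{lem:Main}
Let $m\geq1$, let $\delta>0$ be computable, and let $\alpha$ be weakly
computable. There is an $f\in\C^{m-1}(\TT)$ such that
\begin{enumerate}
\item $f^{(j)}\in\Cc(\TT)$ for $0\leq j\leq m-2$;
\item $f^{(m-1)}$ is absolutely continuous and belongs to
      $\W(\TT)\cap\Hc(\TT)$;
\item $f^{(m-1)}(0)\in\RNc$ and $f^{(m-1)}(\delta/2)=\alpha$.
\end{enumerate}
\end{lemma}

\subsection{Solution of general singular LDAEs}

\begin{theorem}
\label{thm:Main}
Let $(\mE,\mA)$ be a regular pair of computable $n\times n$ matrices of index
$m\geq1$, let $\vx_0\in\RNc^n$, and let $\delta>0$ be computable. There is an
admissible input $\vu\in\C^{m-1}(\TT,\RN^n)$ such that
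\begin{enumerate}
\item $\vu^{(j)}\in\Cc(\TT,\RN^n)$ for $0\leq j\leq m-2$;
\item $\vu^{(m-1)}$ is absolutely continuous and belongs to
      $\W(\TT,\RN^n)\cap\Hc(\TT,\RN^n)$;
\item the unique solution of \eqref{equ:LDAE} satisfies
      $\vx(\delta/2)\notin\RNc^n$.
\end{enumerate}
In particular, if $m\geq2$, then $\vu$ is a computable continuous function.
\end{theorem}

\begin{IEEEproof}
Take $\vv_0,\dots,\vv_{m-1}$ from Lemma~\ref{lem:Chain}, and take $f$ from
Lemma~\ref{lem:Main} for a weakly computable $\alpha\notin\RNc$. Define $\vx$
and $\vu$ by \eqref{equ:Ansatz} with the computable vector
\begin{equation*}
  \vc=\vx_0-\sum_{j=0}^{m-1}f^{(j)}(0)\,\vv_j\,.
\end{equation*}
Then $\vx(0)=\vx_0$, and $\vu$ inherits its smoothness and Properties 1) and 2)
from $f$. By \eqref{equ:Chain}, we have
$\mE\vx=\mE\vc+\sum_{j=0}^{m-2}f^{(j)}\mA\vv_{j+1}$. This function is of class
$\C^1$, and
\begin{equation*}
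  (\mE\vx)'=\sum_{j=1}^{m-1}f^{(j)}\mA\vv_j=\mA\vx+\vu\,.
\end{equation*}
So $\vx$ is a solution, and it is the only one by Lemma~\ref{lem:Unique}.
Finally, $\vx(\delta/2)$ is the sum of a computable vector and
$\alpha\vv_{m-1}$. Since $\vv_{m-1}$ has a non-zero computable entry and
$\alpha\notin\RNc$, Property 3) follows.
\end{IEEEproof}

\begin{remark}
For an absolutely continuous $\vx$, our notion of solution is equivalent to
\eqref{equ:LDAE} with the differential equation holding almost everywhere. The
solution just constructed is absolutely continuous, so the theorem also holds
under that reading.
\end{remark}

\subsection{Discussion}

For $m\geq2$, Theorem~\ref{thm:Main} contains \cite[Theorem~10]{BPPF} together
with the additional regularity of the input announced in
\cite[Section~V]{BPPF}. Property 3) rules out even Banach--Mazur computability
of $\vx$, however small $\delta$ is. The proof saves work in three places.

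\begin{itemize}
\item No computable canonical form is needed. One linear system over $\RNc$
takes the place of \cite[Lemma~3 and Appendix~A]{BPPF}.
\item Since $\vx$ is chosen first, admissibility is automatic and a constant
settles the initial condition. This removes the interpolation problem and the
blockwise assembly in \cite[Lemmas~7--9]{BPPF}.
\item The building blocks of $f^{(m-1)}$ are monotone on each half of $\TT$, so
their variation is read off from two explicit values. This removes the Dirichlet
kernel estimates \cite[Appendix~B]{BPPF}. The bound \eqref{equ:Primitive} then
handles all lower derivatives at once.
\end{itemize}

%=====================================================================
\section{Further Discussion: LDAEs of Index One}
\label{sec:IndexOne}

For $m=1$, Theorem~\ref{thm:Main} gives a continuous input that is computable in
$H^{1/2}$. The statement in \cite[Theorem~10]{BPPF} asks for an input in
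$\Cc(\TT,\RN^n)$ in this case too. No such input exists.

\begin{proposition}
\label{prop:IndexOne}
Let $(\mE,\mA)$ be a regular pair of computable matrices of index one, and let
$\vx_0$ and $\delta>0$ be computable. For every admissible
$\vu\in\Cc(\TT,\RN^n)$, the solution of \eqref{equ:LDAE} belongs to
$\Cc(\TT,\RN^n)$. In particular, $\vx(\delta/2)\in\RNc^n$.
\end{proposition}

\begin{IEEEproof}
Consider the linear system
\begin{equation*}
  \mX\mE+\mY\mA=\mI\,,\qquad \mY\mE=\vzero
\end{equation*}
for two $n\times n$ matrices $\mX,\mY$. Since $\mN=\vzero$ in
\eqref{equ:Weierstrass}, it has the real solution
$\mX=\mQ\diag(\mI,\vzero)\mP^{-1}$, $\mY=\mQ\diag(\vzero,\mI)\mP^{-1}$. By
Section~\ref{sec:Numbers} it has a computable solution, which we fix.

Put $\vy=\mE\vx$. From $\mY\vy=\vzero$ we get
$\vzero=\mY\vy'=\mY\mA\vx+\mY\vu$, and therefore
$\vx=(\mX\mE+\mY\mA)\vx=\mX\vy-\mY\vu$. So $\vy$ solves the ODE
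$\vy'=\mA\mX\vy+(\mI-\mA\mY)\vu$, which gives
\begin{equation*}
  \vy(t)=\e^{t\mA\mX}\Big(\mE\vx_0
    +\int_0^t\e^{-s\mA\mX}(\mI-\mA\mY)\,\vu(s)\,\d s\Big)\,.
\end{equation*}
The exponential series converges effectively and uniformly on $\TT$. Hence
$\vy$, and with it $\vx=\mX\vy-\mY\vu$, is a computable continuous function.
\end{IEEEproof}

\begin{remark}
The discrepancy arises in \cite[Lemma~6]{BPPF}. That lemma is stated for
$m\geq1$, whereas the polynomials in its proof are introduced for $m>1$. For
$m=1$ it would give a computable continuous function with a non-computable value
at $\delta/2$. The resonant circuit in \cite[Section~IV-C]{BPPF} has index one
and so falls under Proposition~\ref{prop:IndexOne}.
\end{remark}

%=====================================================================
\section{Proof of Lemma~\ref{lem:Main}}
\label{sec:ProofLemma}

We add up ever narrower peaks, weighted by the terms of the series
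\eqref{equ:Alpha}. This idea goes back to Myhill \cite{Myhill}, and we use it in
the form given in \cite{BPPF}. There the peaks are normalized partial sums of
$\sum_\ell\cos(\ell t)/\ell$. We take normalized Abel means of this series
instead. These have a closed form, the logarithmic kernel familiar from the
theory of the Dirichlet space \cite{ARSW}.

\subsection{A family of logarithmic peaks}

For $k\geq1$ let $r_k=1-\e^{-k}$, so that $\sum_{\ell\geq1}r_k^\ell/\ell=k$.
Define
\begin{equation}
\label{equ:Peak}
  \varphi_k(t)=-\frac1k\log\big|1+r_k\e^{\I\omega t}\big|
  =\frac1k\sum_{\ell\geq1}\frac{(-r_k)^\ell}{\ell}\cos(\ell\omega t)\,,
  \qquad t\in\TT\,.
\end{equation}
The series shows that $\varphi_k$ is smooth, has mean zero, and satisfies
\begin{equation}
\label{equ:FromSeries}
  \varphi_k(\delta/2)=\|\varphi_k\|_{\W}=1
  \qquad\text{and}\qquad
  \|\varphi_k\|_{H^{1/2}}^2
  =\frac{1}{2k^2}\sum_{\ell\geq1}\frac{r_k^{2\ell}}{\ell}\leq\frac1k\,.
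\end{equation}
Since $|1+r_k\e^{\I\omega t}|^2=1+r_k^2+2r_k\cos(\omega t)$, the closed form
shows that $\varphi_k$ increases on $[0,\delta/2]$ and is symmetric about
$\delta/2$. Hence
\begin{equation}
\label{equ:FromClosedForm}
  |\varphi_k(0)|=\frac{\log(1+r_k)}{k}\leq\frac1k
  \qquad\text{and}\qquad
  \|\varphi_k'\|_1=2\big(1-\varphi_k(0)\big)\leq4\,.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:Main}}

With $d_k$ and $V$ as in \eqref{equ:Alpha}, put
\begin{equation*}
  g=\sum_{k\geq1}d_k\,\varphi_k
  \qquad\text{and}\qquad
  f=S^{m-1}g\,.
\end{equation*}
By \eqref{equ:FromSeries}, the series converges absolutely in $\W(\TT)$ and in
$H^{1/2}(\TT)$. So $g$ is continuous with mean zero, $f\in\C^{m-1}(\TT)$, and
$f^{(m-1)}=g$.

\emph{Property 3):} We have $g(\delta/2)=\sum_kd_k=\alpha$. By
\eqref{equ:FromClosedForm}, the computable sequence of sums
$\sum_{k\leq K}d_k\varphi_k(0)$ approximates $g(0)$ with error at most $V/K$.
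Thus $g(0)\in\RNc$.

\emph{Property 2):} We already know that $g\in\W(\TT)$. By
\eqref{equ:FromClosedForm}, the series $\sum_kd_k\varphi_k'$ converges in
$L^1(\TT)$ to some $h$. Termwise integration gives
$g(t)=g(0)+\int_0^th(s)\,\d s$, so $g$ is absolutely continuous.

To see that $g\in\Hc(\TT)$, let $p_K$ be the Fourier partial sum of order
$L=K3^K$ of $\sum_{k\leq K}d_k\varphi_k$. By \eqref{equ:Peak}, these functions
form a computable sequence of trigonometric polynomials with mean zero. For
$k\leq K$, the part of $\varphi_k$ that is cut off has squared $H^{1/2}$-norm
\begin{equation*}
  \frac{1}{2k^2}\sum_{\ell>L}\frac{r_k^{2\ell}}{\ell}
  \leq\frac{r_k^L}{2k}\leq\exp\big(-L\e^{-K}\big)\leq\e^{-K}\leq\frac1K\,.
\end{equation*}
For $k>K$, the same bound $1/K$ holds for the whole of $\varphi_k$ by
\eqref{equ:FromSeries}. The triangle inequality yields the effective estimate
\begin{equation}
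\label{equ:Effective}
  \|g-p_K\|_{H^{1/2}}\leq V/\sqrt{K}\,.
\end{equation}

\emph{Property 1):} Let $1\leq j\leq m-1$. Termwise integration shows that
$\{S^jp_K\}_{K\geq1}$ is a computable sequence of trigonometric polynomials. By
\eqref{equ:Primitive} and \eqref{equ:Effective},
\begin{equation*}
  \big\|f^{(m-1-j)}-S^jp_K\big\|_\infty
  =\big\|S^j(g-p_K)\big\|_\infty\leq\delta^jV/\sqrt{K}\,.
\end{equation*}
Hence $f^{(m-1-j)}\in\Cc(\TT)$, and the lemma is proved. \hfill$\blacksquare$

%=====================================================================
\section{Conclusions}

For a singular LDAE with a regular pair of constant computable matrices and
computable initial values, the index alone decides whether a computable
continuous input can have a non-computable solution. For index one it cannot. For
every larger index it can, on each computable interval $[0,\delta]$ and with all
the regularity of the input obtained in \cite{BPPF}. Formula \eqref{equ:Ansatz},
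with the peaks \eqref{equ:Peak}, exhibits such an input together with its
solution.

%=====================================================================
\begin{thebibliography}{99}

\bibitem{KunkelMehrmann}
P.~Kunkel and V.~Mehrmann, \emph{Differential-Algebraic Equations: Analysis and
Numerical Solution}. Z\"urich: European Mathematical Society, 2006.

\bibitem{Myhill}
J.~Myhill, ``A recursive function, defined on a compact interval and having a
continuous derivative that is not recursive,'' \emph{Michigan Math. J.},
vol.~18, pp.~97--98, 1971.

\bibitem{PourEl}
M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and Physics}.
Berlin: Springer, 1989.

\bibitem{BP20}
H.~Boche and V.~Pohl, ``Turing meets circuit theory: Not every continuous-time
LTI system can be simulated on a digital computer,'' \emph{IEEE Trans. Circuits
Syst. I}, vol.~67, 2020.

\bibitem{BP22}
H.~Boche and V.~Pohl, ``On non-detectability of non-computability and the degree
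of non-computability of solutions of circuit and wave equations on digital
computers,'' arXiv:2205.12626, 2022.

\bibitem{BPPF}
H.~Boche, V.~Pohl, H.~V. Poor, and F.~H.~P. Fitzek, ``Singular linear
differential-algebraic equations with constant coefficients necessarily admit
non-computable solutions,'' arXiv:2610.28188, 2026.

\bibitem{ZieglerBrattka}
M.~Ziegler and V.~Brattka, ``Computability in linear algebra,'' \emph{Theoret.
Comput. Sci.}, vol.~326, pp.~187--211, 2004.

\bibitem{AWZ}
K.~Ambos-Spies, K.~Weihrauch, and X.~Zheng, ``Weakly computable real numbers,''
\emph{J. Complexity}, vol.~16, pp.~676--690, 2000.

\bibitem{Specker}
E.~Specker, ``Nicht konstruktiv beweisbare S\"atze der Analysis,''
\emph{J. Symbolic Logic}, vol.~14, pp.~145--158, 1949.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea,
1959.

\bibitem{BIT}
T.~Berger, A.~Ilchmann, and S.~Trenn, ``The quasi-Weierstra{\ss} form for
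regular matrix pencils,'' \emph{Linear Algebra Appl.}, vol.~436,
pp.~4052--4069, 2012.

\bibitem{ARSW}
N.~Arcozzi, R.~Rochberg, E.~T. Sawyer, and B.~D. Wick, ``The Dirichlet space:
A survey,'' \emph{New York J. Math.}, vol.~17A, pp.~45--86, 2011.

\end{thebibliography}

\end{document}
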